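# A Short Proof of the Privacy Bound for Differentially Private SGD with Importance Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DPIS, due to Wei, Bao, Xiao and Yang, is a private version of stochastic gradient descent that samples records in proportion to their gradient norms. Its main theorem gives the Rényi privacy cost of an iteration. A complete proof must bound two Rényi divergences, one for each order of the neighboring datasets. One of them is bounded by a binomial expansion. The other is the difficult one, and is usually handled by a symmetrization theorem of Mironov, Talwar and Zhang. We give a short, self-contained proof that needs no symmetrization. When the two relevant moments are differentiated in the length of the Gaussian shift, they acquire the same coefficient and the same weight, and a sign check then shows which is larger. A separate application of Jensen's inequality proves that DPIS costs less than DP-SGD.

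## 1 INTRODUCTION

A model trained on sensitive records can leak information about them. The standard remedy is DP-SGD [1], which samples a batch, clips its gradients, and adds Gaussian noise. The noise is commonly calibrated through Rényi differential privacy (RDP) [7]. Wei *et al.* [14] propose DPIS, which samples large gradients more often and gives them correspondingly smaller weights. Their main result [14, Lemma 3.1] is a formula for the RDP cost of one iteration. They also state that this cost increases with the released sum of gradient norms, and reaches the cost of DP-SGD when that sum is as large as allowed.

The existing proof has two layers. The first [14, Section 4.1] expands the output as a mixture over all batches. It reduces this mixture to one dimension using data processing, quasi-convexity, translation and rotation invariance, and additivity. This bounds the divergence for one order of the datasets.

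RDP also requires the opposite order. For that, one needs the second layer, a theorem of Mironov, Talwar and Zhang [8, Theorem 5 and Lemma 6]. Its proof symmetrizes two integrals by a reflection, which leaves an inequality among four powers. A substitution and the AM–GM inequality reduce that inequality to the monotonicity of $(y^\alpha-y^{1-\alpha})/(y-1)$. Differentiation reduces this in turn to the monotonicity of $\sinh(\alpha\ln y)/\alpha$ in $\alpha$.

We replace the first layer by one conditional expectation, and the second by the following observation. The two divergences are controlled by the moments $\mathbb E[Y^s]$ of one likelihood ratio $Y$, at $s=\alpha$ and $s=1-\alpha$. Differentiating such a moment in the Gaussian shift produces the factor $s(s-1)$, *which is the same at these two exponents*. As a consequence, the difference of the two moments starts at zero and can never become negative.

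In summary, this paper provides (i) a complete proof of the DPIS bound, with the original constants and parameter range, from Jensen's inequality, the binomial theorem and one integration by parts; (ii) a short proof of the comparison with DP-SGD, which [14] asserts without a derivation; and (iii) the resulting guarantee for a whole training run.

## 2 PRELIMINARIES

### 2.1 Differential Privacy

As in the analysis of [14], two datasets are *neighbors* if one is obtained from the other by adding a record.

*Definition 2.1 (Rényi Differential Privacy [7]).* For $\alpha>1$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q\big[(dP/dQ)^\alpha\big].$$
A mechanism is $(\alpha,\tau)$-*RDP* if its output distributions $P,Q$ on any two neighbors satisfy both $D_\alpha(P\|Q)\le\tau$ and $D_\alpha(Q\|P)\le\tau$.

When the likelihood ratio $R=dP/dQ$ is positive, the two requirements read
$$\mathbb E_Q[R^s]\le e^{(\alpha-1)\tau}\qquad\text{for } s\in\{\alpha,\,1-\alpha\}. \tag{1}$$
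For both exponents, $y\mapsto y^s$ is convex on $(0,\infty)$.

### 2.2 SGD with Importance Sampling

An iteration of DPIS starts from the current model and five positive public numbers. These are a batch size parameter $b$, a clipping bound $C$, a noise multiplier $\sigma_G$, and previously released estimates $\tilde N$ and $\tilde K$ of the dataset size and the sum of gradient norms. The algorithm keeps $\tilde K$ in the interval $[bC,\tilde NC]$.

Each record $x$ has a clipped gradient $\bar g(x)\in\mathbb R^d$ with $\|\bar g(x)\|\le C$. It joins the batch $\mathcal B$ independently with probability $b\|\bar g(x)\|/\tilde K$. The iteration releases
$$\tilde g=\frac1b\left(\sum_{x\in\mathcal B}\frac{\tilde K}{\tilde N}\,\frac{\bar g(x)}{\|\bar g(x)\|}+\sigma_GC\,Z\right),\qquad Z\sim\mathcal N(0,\mathbf I_d). \tag{2}$$
This is Equation (7) of [14], with the released estimates in place of the exact statistics.

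## 3 PRIVACY COST OF DPIS

### 3.1 Main Result

**Theorem 3.1 (Privacy Cost of DPIS [14]).** *For every integer $\alpha>1$, the iteration (2) is $(\alpha,\tau_{DPIS})$-RDP, where*
$$\tau_{DPIS}=\frac1{\alpha-1}\ln\left(\sum_{m=0}^{\alpha}\binom\alpha m\Big(1-\frac{bC}{\tilde K}\Big)^{\alpha-m}\Big(\frac{bC}{\tilde K}\Big)^m\exp\Big(\frac{(m^2-m)\tilde K^2}{2\tilde N^2\sigma_G^2C^2}\Big)\right).$$
*Moreover, $\tau_{DPIS}$ is strictly increasing in $\tilde K$.*

At $\tilde K=\tilde NC$, the formula is the cost of DP-SGD with sampling rate $b/\tilde N$ and noise multiplier $\sigma_G$. Hence a DPIS iteration is strictly cheaper whenever $\tilde K<\tilde NC$. The proof is given in Sections 4.1 and 4.2.

### 3.2 Proof Overview

Only two parameters matter: the largest sampling probability, and the length of a weighted gradient in units of the noise. They are
$$q=\frac{bC}{\tilde K},\qquad \mu=\frac{\tilde K}{\tilde N\sigma_GC}.$$
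In these terms, $\tau_{DPIS}=\tau(q,\mu)$, where
$$e^{(\alpha-1)\tau(q,\mu)}=\mathbb E\exp\Big(\mu^2\binom M2\Big),\qquad M\sim\mathrm{Bin}(\alpha,q). \tag{3}$$
This quantity is nondecreasing in $\mu\ge0$. It is also nondecreasing in $q$, since $M$ can be realized as the number of $\alpha$ independent uniform points of $[0,1]$ that fall below $q$.

For $p\in[0,1]$ and a standard normal variable $U$, define
$$L=e^{\mu U-\mu^2/2},\qquad Y=1-p+pL. \tag{4}$$
We first bound the moments in (1) by those of $Y$. We then compute $\mathbb E[Y^\alpha]$, and finally show that $\mathbb E[Y^{1-\alpha}]$ is no larger.

## 4 THEORETICAL ANALYSIS

### 4.1 Proof of the Privacy Bound

**Reduction to one record.** Fix neighbors $D$ and $D\cup\{z\}$, and rescale the output by the public factor $b/(\sigma_GC)$. On $D$ the output is $X=W+Z$, where $W$ is the contribution of the sampled records. On $D\cup\{z\}$ it is $X+\xi v$, where $v$ is a fixed vector of length $\mu$ and $\xi$ is a Bernoulli variable with mean $p\le q$. The variables $W,Z,\xi$ are independent. (If $\bar g(z)=0$, then $p=0$ and any such $v$ will do.)

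The density of $Z+\xi v$ relative to that of $Z$, evaluated at $Z$, is $1-p+pe^{\langle v,Z\rangle-\mu^2/2}$. This is the variable $Y$ of (4), with $U=\langle v,Z\rangle/\mu$. Thus
$$\Pr[X+\xi v\in\mathcal O]=\mathbb E\big[Y\,\mathbf 1\{X\in\mathcal O\}\big]$$
for every measurable $\mathcal O$, so the likelihood ratio of the two outputs is $R=\mathbb E[Y\mid X]>0$. By Jensen's inequality,
$$\mathbb E[R^s]\le\mathbb E[Y^s]\qquad\text{for } s\in\{\alpha,\,1-\alpha\}. \tag{5}$$

**Analysis for $s=\alpha$.** Since $\mathbb E[L^m]=e^{\mu^2\binom m2}$, the binomial theorem gives
$$\mathbb E[Y^\alpha]=\sum_{m=0}^\alpha\binom\alpha m(1-p)^{\alpha-m}p^m e^{\mu^2\binom m2}=e^{(\alpha-1)\tau(p,\mu)}\le e^{(\alpha-1)\tau(q,\mu)}. \tag{6}$$

**Analysis for $s=1-\alpha$.** The following lemma reduces this case to the previous one.

**Lemma 4.1 (Comparison of Moments).** *For all $p\in[0,1]$, $\mu\ge0$ and real $\alpha>1$, we have $\mathbb E[Y^{1-\alpha}]\le\mathbb E[Y^\alpha]$.*

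*Proof.* Let $\varphi$ be the standard normal density. Regard $L$ and $Y$ as functions of $\mu$ and of the value $u$ of $U$, and put $\rho=pL/Y$. Since $L\varphi=\varphi(u-\mu)$, we have $\partial_\mu(L\varphi)=-\partial_u(L\varphi)$. Also, $\partial_uY=\mu pL$. For any real $s$, integration by parts therefore gives
$$\frac{d}{d\mu}\mathbb E[Y^s]=-sp\int Y^{s-1}\,\partial_u(L\varphi)\,du=s(s-1)\,\mu\,\mathbb E[\rho^2Y^s]. \tag{7}$$
(As $Y$ lies between $1$ and $L$, all integrands and boundary terms are $O(e^{c|u|}\varphi(u))$ for some $c$, uniformly for bounded $\mu$. This justifies both steps.)

Let $F(\mu)=\mathbb E[Y^\alpha-Y^{1-\alpha}]$, and note that $\rho=1-(1-p)/Y$. Where $Y\ge1$, we have $Y^\alpha-Y^{1-\alpha}\ge0$ and $\rho\ge p$. Where $Y\le1$, we have $Y^\alpha-Y^{1-\alpha}\le0$ and $0\le\rho\le p$. Since $s(s-1)=\alpha(\alpha-1)$ at both exponents, (7) yields
$$F'(\mu)=\alpha(\alpha-1)\,\mu\,\mathbb E\big[\rho^2(Y^\alpha-Y^{1-\alpha})\big]\ \ge\ \alpha(\alpha-1)\,\mu\,p^2F(\mu).$$
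Hence $e^{-\alpha(\alpha-1)p^2\mu^2/2}F(\mu)$ is nondecreasing on $[0,\infty)$. It vanishes at $\mu=0$, where $Y=1$, so $F\ge0$. ∎

Together, (5), (6) and Lemma 4.1 give (1) with $\tau=\tau(q,\mu)$. This proves the privacy bound of Theorem 3.1. The bound is attained when $D$ is empty and $\|\bar g(z)\|=C$, since then $R=Y$ and $p=q$.

### 4.2 Comparison with DP-SGD

Increasing $\tilde K$ to $\tilde K/r$, with $0<r<1$, changes $(q,\mu)$ to $(rq,\mu/r)$. Keep each of the $M$ successes in (3) independently with probability $r$. The number kept is $M'\sim\mathrm{Bin}(\alpha,rq)$. Each pair of successes survives with probability $r^2$, so
$$\mathbb E\left[\frac{\mu^2}{r^2}\binom{M'}2\,\Big|\,M\right]=\mu^2\binom M2 .$$
Jensen's inequality for the exponential now gives $\tau(rq,\mu/r)>\tau(q,\mu)$. The inequality is strict because $M=\alpha\ge2$ has positive probability, and $\binom{M'}2$ is not constant on that event. This completes the proof of Theorem 3.1. ∎

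### 4.3 Privacy of a Training Run

Wei *et al.* apply their bound by adding up the costs of all releases. We include this consequence because two features of DPIS need care: its parameters depend on earlier releases, and its accelerated sampler stores private state for each record.

Consider a fixed number of releases which, after public rescaling, have the form $\sum_x\xi_{t,x}v_{t,x}+Z_t$, with fresh standard Gaussian noise $Z_t$. Each record draws its own independent coins at each step. The record $x$, its earlier coins and the earlier releases determine a vector $v_{t,x}$ of length at most $\mu_t$ and a probability $p_{t,x}\le q_t$. Its fresh coins then produce $\xi_{t,x}\sim\mathrm{Bernoulli}(p_{t,x})$. The bounds $q_t,\mu_t$ depend only on earlier releases.

**Corollary 4.2 (Total Cost).** *Let $\alpha>1$ be an integer. If $\sum_t\tau(q_t,\mu_t)\le\tau_0$ on every run, then the sequence of releases is $(\alpha,\tau_0)$-RDP.*

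*Proof.* Compare $D$ with $D\cup\{z\}$, and append to each release the coins drawn at that step by the records of $D$. Let $R_t$ be the conditional likelihood ratio of step $t$ given this enlarged history. It is an average, over the earlier coins of $z$, of variables of the form (4) with parameters at most $q_t$ and $\mu_t$. For $s\in\{\alpha,1-\alpha\}$, Jensen's inequality, (6) and Lemma 4.1 bound its conditional $s$-th moment under $D$ by $e^{(\alpha-1)\tau(q_t,\mu_t)}$.

As in Feldman and Zrnic [4], the products $\prod_{j\le t}R_j^s\,e^{-(\alpha-1)\tau(q_j,\mu_j)}$ therefore form a supermartingale. Hence $\mathbb E[(\prod_tR_t)^s]\le e^{(\alpha-1)\tau_0}$. Discarding the appended coins preserves this bound, by Jensen's inequality as in (5). ∎

By the conversion of [2], for every $\delta\in(0,1)$, an $(\alpha,\tau_0)$-RDP mechanism is $(\epsilon,\delta)$-differentially private with
$$\epsilon=\tau_0+\ln(1-1/\alpha)-\frac{\ln(\alpha\delta)}{\alpha-1}.$$

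**Application to DPIS.** We use $\tilde N$ wherever the algorithm needs the dataset size. For the accelerated sampler with multiplier $k$, we assume $\tilde K\ge kbC$, as [14] does in deriving its Equation (15). Each gradient release then costs $\tau_{DPIS}$, and the noisy count, with standard deviation $\sigma_N$, costs $\tau(1,1/\sigma_N)$.

A norm sum with sampling rate $p_K$ and noise multiplier $\sigma_K$ costs $\tau(p_K,1/\sigma_K)$, provided that the noise is added to the subsampled sum before division by $p_K$. With this reading, Corollary 4.2 gives exactly the total in [14]. The norm sums as printed there differ from this reading. For its Equation (11) the corollary charges $\tau(p_K,1/(p_K\sigma_K))$, and for Line 28 of its Algorithm 1 it charges $\tau(1,1/\sigma_K)$. These conventions do not affect Theorem 3.1.

## 5 RELATED WORK

The mechanism and the statement of Theorem 3.1 are due to Wei *et al.* [14]. The closest earlier proof is that of Mironov, Talwar and Zhang [8]. The expansion (6) is taken from their work, and the statement of Lemma 4.1 is their Corollary 7. Step (5) is the textbook proof of the data processing inequality.

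Steinke [12, Section 6.5] gives another route to the comparison of moments. He bounds the reverse moment by a suitably weighted average of two forward moments, using the convexity of an auxiliary function. The arguments of [8] and [12] also cover non-Gaussian noise. Ours is specific to the Gaussian noise used by DPIS, and in return it needs neither a symmetrized integrand nor an auxiliary inequality among powers. Recent accounting work still refers to [8] for this comparison [11]. A recent formalization of RDP adopts a coarser subsampling rule because of the complexity of the existing analyses [10].

Equation (7) is an identity of de Bruijn type. Such identities are well known in information theory; see Guo, Shamai and Verdú [5], and Valero Toranzo, Zozor and Brossier [13] for general divergences. Our contribution is to apply (7) at the paired exponents $\alpha$ and $1-\alpha$, and to finish with the sign comparison. We are not aware of an earlier proof of Lemma 4.1 along these lines.

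The principle behind Section 4.2, that frequent sampling with small weights favors privacy, is known in other forms. Fay, Mair and Sjölund [3] study it for pure differential privacy. Räisä, Jälkö and Honkela [9] and Kalinin [6] establish an $(\epsilon,\delta)$ version for one sampled Gaussian step, when $\epsilon$ and the sampling rate are at least $4\delta$.

## 6 CONCLUSION

We have proved the privacy bound of DPIS for both orders of the neighboring datasets, together with its strict advantage over DP-SGD, without invoking any result on subsampling. The difficult order follows from one derivative formula whose coefficient is unchanged by $s\mapsto1-s$. A natural next question is whether this method applies to random allocation, where numerical evidence suggests the same ordering of the two divergences [11].
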